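# Quantitative Judgment Aggregation with $p<1$: Polylogarithmic Approximation and Quasi-NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative judgment aggregation assigns a score to each of $n$ contestants so that score differences fit the observed margins. With loss $|\cdot|^p$ and fixed $0<p<1$, it is known to be NP-hard to approximate within $1+\Omega(1/n^2)$. We show that it is NP-hard to approximate within every constant. Moreover, unless NP has quasi-polynomial-time algorithms, it has no polynomial-time $(\log n)^c$-approximation for any $c<(1-p)/10$. Both statements hold with unit weights and margins in $\{0,1\}$, when results may be repeated. We also give a deterministic polynomial-time $O((\log n)^{1-p})$-approximation for each fixed $p\in(0,1)$. Under the same assumption on NP, this determines the optimal exponent of $\log n$ up to a factor of 10.

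## 1 Introduction

Social choice studies how to combine conflicting opinions. In *voting*, the opinions are rankings. In *quantitative judgment aggregation* (QJA) [4, 5], each opinion also says by how much one alternative is better than another. Zhang, Cheng and Conitzer [21] observed that contests produce data of this form, and proposed rating contestants by the scores that minimize the sum of the $p$-th powers of the prediction errors. A small exponent limits the influence of an outlying result, so it is natural to ask how well this can be done when $p<1$.

The main theoretical result of [21] is a dichotomy. For $p\ge1$ the problem is solvable in polynomial time. For $0<p<1$ it is NP-hard to approximate within $1+c/n^2$, where $n$ is the number of contestants [21, Theorem 3]. Xu, Zhang, Cheng and Conitzer [19] later obtained almost-linear time for $p\ge1$, with the same hardness factor for $p<1$. That is the strongest published lower bound we know. It rules out a fully polynomial-time approximation scheme, but it is compatible with a $1.01$-approximation.

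In this paper, we raise the hardness factor to every constant, assuming $\mathrm P\ne\mathrm{NP}$, and to $(\log n)^{(1-p)/10-\varepsilon}$, assuming that NP has no quasi-polynomial-time algorithms (Theorem 2). The reduction starts from ordinary Label Cover. We also give an $O((\log n)^{1-p})$-approximation for fixed $p$ (Theorem 1). So the lower bound has the right form: it is a power of $\log n$, with exponent proportional to $1-p$. We do not close the factor of 10 between the two exponents.

### 1.1 Motivating Examples

**Example 1.** Suppose two reference contestants are held at scores 0 and 1, and a third has tied with each of them. Her loss $|x|^p+|1-x|^p$ is smallest at $x\in\{0,1\}$. The reduction from Max-Cut in [21] uses this to encode a bit. However, she pays at least 1 whatever her score is, and these unavoidable payments dilute the gap. A large gap requires instances whose intended solution fits almost all results exactly.

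**Example 2.** Suppose $M$ contestants stand in a cycle, and each has beaten the previous one by one unit. Giving everyone the same score has loss $M$. The scores $0,1,\dots,M-1$ fit all results but one, and have loss $M^p$. The ratio is $M^{1-p}$. Our hard instances consist of many such cycles, linked by ties. A satisfying assignment tells us where to break each cycle while disturbing few ties. If there is no satisfying assignment, equal scores are optimal up to a constant factor.

### 1.2 Additional Related Work

**Metric labeling.** We use a multi-prover system with an independent Label Cover constraint for each pair of provers. Systems of this kind were used by Chuzhoy and Naor [3] for metric labeling, and by Karloff, Khot, Mehta and Rabani [11] for 0-extension. In those problems the reduction may design the metric space of labels. In QJA the labels are real numbers and the loss is prescribed.

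**Constant-factor hardness from Label Cover.** Recent preprints of OpenAI prove the Unique Games Conjecture [15] and give direct reductions for Min-UnCut [13] and Vertex Cover [14]. They concern constant gaps, and we use none of their theorems. However, the last two are the closest to ours in technique. The ideas of resampling one prover's constraints while keeping the opposite endpoints, and of writing a gradient as a combination of compatible labels, come from [14]. Gaussian threshold tables, a test that changes one table entry, and the analysis of smoothed gradients appear in [13].

We add three ingredients. The first is an agreement lemma with polynomial parameters (Lemma 6). The second is a test on the walls of a low-dimensional hyperplane arrangement, which keeps the instance size singly exponential in a power of the gap. The third is a Chinese-remainder encoding that realizes the cycles of Example 2.

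**Rounding and geometric tools.** Our algorithm uses region growing [8, 12] on a relaxation with cycle constraints, in the spirit of Gupta and Talwar's algorithm for unique games [10]. It combines this with exact solutions of $\ell_1$ QJA [20]. The hardness proof uses Maurey's sampling argument [16] and the Maurey–Pisier rotation argument [17].

## 2 Quantitative Judgment Aggregation with $\ell_p$-Loss

We use the model of [21].

**Definition 1 ($\ell_p$ QJA).** An instance has a set $V$ of $n\ge2$ contestants and a list $E$ of results. Result $e$ is a triple $(a_e,b_e,y_e)$ with a weight $w_e\ge0$, and records that $a_e$ beat $b_e$ by the margin $y_e$. For scores $x\in\mathbb R^V$, the *residual* of $e$ is $r_e(x)=x_{a_e}-x_{b_e}-y_e$. The goal is to minimize the loss $\sum_e w_e|r_e(x)|^p$, whose minimum is denoted by $\mathrm{OPT}$.

Weights and margins are rationals given in binary. The same triple may occur several times in the list. We view the results as the edges of a multigraph on $V$.

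**Lemma 1.** *For every $p>0$, the minimum is attained by some $x^*$ with $|r_e(x^*)|\le n\max_{e'}|y_{e'}|$ for all $e$.*

All proofs are in Appendix A.

## 3 Computational Aspects When $p<1$

### 3.1 A Polynomial-Time Approximation Algorithm

**Theorem 1.** *For every fixed $0<p<1$, a deterministic polynomial-time algorithm approximates $\ell_p$ QJA within a factor of $O(p^{-1}(\log n)^{1-p})$. The hidden constant is absolute.*

The algorithm determines the scores in a constant base $R$, starting from the least significant digit. For $Q>0$, let $|u|_Q$ be the distance from $u\in\mathbb R$ to $Q\mathbb Z$. This function is subadditive and at most $\min(|u|,Q)$. Each digit is found by the following lemma, which gives up a logarithmic factor in the modulus but only a constant factor in the cost.

**Lemma 2.** *There is an absolute constant $c_1\ge1$ with the following property. Let the margins be integers, let $R\ge2$ be an integer, and put $Q=R\lceil\log_2(n+1)\rceil$. In time polynomial in $R$ and the input size, one can find $X\in\mathbb Z^V$ such that*
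$$\sum_e w_e|r_e(X)|_R\le c_1\sum_e w_e|r_e(x)|_Q\qquad\text{for all }x\in\mathbb R^V.$$

### 3.2 Hardness of Approximation

Our main result strengthens Theorem 3 of [21] and Theorem 2 of [19].

**Theorem 2.** *Fix $0<p<1$. The following hold even when all weights are 1 and all margins are 0 or 1.*

1. *It is NP-hard to approximate $\ell_p$ QJA within any constant factor.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, there is no polynomial-time $(\log n)^c$-approximation for any constant $c<(1-p)/10$.*

Both parts follow from a single reduction, which does not depend on $p$. From now on, $\widetilde O$ hides a fixed power of $\log M$.

**Proposition 1.** *Let $M$ be the product of the first $h$ primes, where $h$ exceeds an absolute constant. Given a 3SAT formula of size $\nu\ge2$, one can deterministically compute, in time $2^{\widetilde O(M^{10}+M^4\log\nu)}$, a number $Z>0$ and a QJA instance with unit weights and margins in $\{0,1\}$ such that, for every $0<p<1$:*

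- *if the formula is satisfiable, then $\mathrm{OPT}\le4M^{p-1}Z$;*
- *otherwise, $\mathrm{OPT}\ge Z/20$.*

Each contestant in the reduction is a table that assigns an element of $\mathbb Z_M$ to every locally valid labeling. The intended score is the entry at the true labeling. Adding 1 to all entries gives the cycles of Example 2.

There are two kinds of ties. The first forces the gradients of suitable smoothed functions of the scores to be bounded combinations of vectors that represent valid labelings. The second forces these functions to change little when some constraints are resampled. If the formula is unsatisfiable, averaging over the resampling nearly cancels the gradients. The functions are then almost constant along the cycles, and the scores cannot fit the cycles' margins.

## Broader Impact

The results are theoretical and concern worst-case inputs. They imply that, unless $\mathrm P=\mathrm{NP}$, an efficiently computed leaderboard based on $\ell_p$-loss with $p<1$ cannot always be close to optimal. They do not show that real contest data are hard.

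## A Omitted Proofs

### A.1 The Algorithm

*Proof of Lemma 1.* Let $Y=\max_e|y_e|$, and sort the scores. If two consecutive scores differ by more than $Y$, shift all the higher scores down until this gap equals $Y$. Every pair across the gap remains at least $Y$ apart, so no $|r_e|$ increases. We may therefore minimize over the compact set $[0,(n-1)Y]^V$, on which $|r_e|\le nY$. □

We use two standard facts. First, $\ell_1$ QJA with integer margins has an integral optimum that can be found in polynomial time, because its linear program is totally unimodular. The second fact is region growing.

**Lemma 3 ([8, 12]).** *Given an $n$-vertex graph with edge weights $w_e\ge0$, lengths $\lambda_e\ge0$, and $\rho>0$, one can partition the vertices into clusters in polynomial time so that the following hold. Each cluster has a rooted spanning tree whose root paths have length at most $\rho$. The edges between clusters have total weight $O(\rho^{-1}\log(n+1))\sum_e w_e\lambda_e$.*

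*Proof of Lemma 2.* For a walk $W$, let $y(W)$ be the sum of its margins, with sign $+$ when $e$ is traversed from $b_e$ to $a_e$ and sign $-$ otherwise. Let $\lambda(W)$ be its unsigned length. Solve the linear program
$$\min\sum_e w_e\lambda_e\quad\text{subject to}\quad\lambda\ge0,\qquad\lambda(C)\ge|y(C)|_Q\ \text{ for all closed walks }C.$$
The constraints can be separated by shortest paths in the graph on $V\times\mathbb Z_Q$ that tracks $y$ modulo $Q$. Let $\lambda$ be an optimal solution, with value $\mathrm{LP}$. For any $x$, the signed residuals along $C$ sum to $-y(C)$, so the lengths $|r_e(x)|_Q$ are feasible. It thus suffices to find $X$ of cost $O(\mathrm{LP})$.

Put $\rho=Q/20$. Discard the edges longer than $\rho$, apply Lemma 3 to the rest, and discard the edges between clusters. The discarded edges have weight $O(\mathrm{LP}/R)$, so they cost $O(\mathrm{LP})$ whatever $X$ is.

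Choose an integral $X^0$ with zero residual on all tree edges. For each retained edge, choose an integer $y'_e\equiv-r_e(X^0)\pmod Q$ with $|y'_e|\le Q/2$. Then $y'$ vanishes on tree edges, and $y'(C)\equiv y(C)\pmod Q$ on closed walks. Closing a retained walk $W$ through the root of its cluster gives
$$|y'(W)|_Q\le\lambda(W)+2\rho.$$
In particular, $|y'_e|\le3\rho$. We claim that
$$|y'(W)|=|y'(W)|_Q\le\lambda(W)+2\rho\qquad\text{whenever }\lambda(W)\le2\rho.\tag{1}$$
Indeed, by induction on the number of edges, $|y'(W)|\le4\rho+3\rho<Q/2$, which gives the equality.

Now let $C$ be a retained closed walk. If $\lambda(C)\le2\rho$, then (1) and feasibility give $|y'(C)|\le\lambda(C)$. Otherwise, split $C$ greedily into pieces of length at most $2\rho$, all but the last having length at least $\rho$. There are at most $2\lambda(C)/\rho$ pieces, so (1) gives $|y'(C)|\le5\lambda(C)$.

Hence the difference constraints $|x_{a_e}-x_{b_e}-y'_e|\le5\lambda_e$ on the retained edges have no negative cycle, and are feasible. The $\ell_1$ instance on these edges with margins $y'$ therefore has an integral optimum $X^1$ of loss at most $5\,\mathrm{LP}$. Output $X=X^0+X^1$. On each retained edge, $r_e(X)\equiv X^1_{a_e}-X^1_{b_e}-y'_e$ modulo $Q$, and hence modulo $R$. These edges cost at most $5\,\mathrm{LP}$. □

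*Proof of Theorem 1.* Scale the margins to integers, and take $x^*$ from Lemma 1. Let $R=\lceil(2c_1+2)^{1/(1-p)}\rceil$, and let $Q$ be as in Lemma 2. Let $I\ge0$ be the least integer with $R^I\ge n\max_e|y_e|$.

Start with $x^{(0)}=0$. For $i=0,\dots,I$, do the following.

- Write $-r_e(x^{(i)})=R^iY_e+\epsilon_e$, with $Y_e\in\mathbb Z$ and $|\epsilon_e|\le R^i/2$.
- If $i<I$, obtain $X$ from Lemma 2 applied to the margins $Y$. If $i=I$, let $X$ be an integral $\ell_1$ optimum for the margins $Y$.
- Set $x^{(i+1)}=x^{(i)}+R^iX$.

Output $x=x^{(I+1)}$. The entries of $X$ can be taken to be $O(n(Q+\max_e|Y_e|))$. So each round adds $O(\log(nQ))$ to the bit lengths, and the running time is polynomial.

Define
$$\Delta_i=\sum_ew_e|r_e(x^{(i)})|_{R^i}\ \ (i\le I),\qquad\Delta_{I+1}=\sum_ew_e|r_e(x)|,\qquad T_i=\sum_ew_e\min(|r_e(x^*)|,QR^i).$$
Then $\Delta_0=0$, and in round $i$ we have $\Delta_i=\sum_ew_e|\epsilon_e|$. For every real vector $X'$,
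$$r_e(x^{(i)}+R^iX')=R^i(X'_{a_e}-X'_{b_e}-Y_e)-\epsilon_e.$$
Use this identity for $X'=X$ and for the comparison vector $X'=(x^*-x^{(i)})/R^i$. Lemma 2 and subadditivity give
$$\Delta_{i+1}\le c_1(T_i+\Delta_i)+\Delta_i.\tag{2}$$
For $i=I$ the same bound follows from $\ell_1$ optimality, since $T_I=\sum_ew_e|r_e(x^*)|$.

Let $S=\sum_{i=0}^IR^{i(p-1)}\Delta_{i+1}$. Since $(c_1+1)R^{p-1}\le1/2$, summing (2) gives
$$S\le2c_1\sum_{i=0}^IR^{i(p-1)}T_i.$$
For $u>0$, splitting at $QR^i=u$ into two geometric series gives
$$\sum_{i\ge0}R^{i(p-1)}\min(u,QR^i)\le\Big(\frac1{1-R^{-p}}+2\Big)Q^{1-p}u^p.$$
As $R^{1-p}=O(1)$, we obtain $S=O(p^{-1}(\log n)^{1-p})\,\mathrm{OPT}$.

It remains to bound the loss by $2S$. Consider a nonzero residual $r=r_e(x)$, which is an integer. Let $i\le I$ be largest with $R^i/2<|r|$. Then $|r|^p\le2R^{i(p-1)}|r|$. If $i<I$, then also
$$|r|=|r|_{R^{i+1}}=|r_e(x^{(i+1)})|_{R^{i+1}},$$
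because later rounds change the scores by multiples of $R^{i+1}$. In either case, $w_e|r|$ is the contribution of $e$ to $\Delta_{i+1}$. Summing over $e$ finishes the proof. □

### A.2 The Reduction

A *Label Cover* instance has disjoint sets of left and right variables, an alphabet $\Sigma$, and a list $\mathcal C$ of constraints. Constraint $c$ has a left endpoint, a right endpoint, and a map $\pi_c:\Sigma\to\Sigma$. A labeling satisfies $c$ if $\pi_c$ sends the left label to the right label. The *value* is the largest fraction of constraints satisfied by one labeling.

We rely on the following two published results.

**Lemma 4 ([1, 2, 18]).** *Given a 3SAT formula of size $\nu\ge2$ and $0<\varepsilon<1/2$, one can compute in time $\nu^{O(\log(1/\varepsilon))}$ a Label Cover instance with $|\Sigma|\le\varepsilon^{-O(1)}$. Its value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

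**Lemma 5 (deterministic Johnson–Lindenstrauss [6, 7]).** *Given a finite set $\mathcal X$ of at least two rational vectors, one can compute in deterministic polynomial time a rational linear map $\Pi$ into $O(\log|\mathcal X|)$ dimensions with $\|v\|\le\|\Pi v\|\le2\|v\|$ for all $v\in\mathcal X$.*

Here and below, norms are Euclidean.

**Parameters.** Let $q_1,\dots,q_h$ be the first $h$ primes, and put
$$M=\prod_iq_i,\quad P=\sum_iq_i,\quad K=PM,\quad L=\lceil\log_2K\rceil,\quad t=20L,\quad d=K^2L^4,\quad\delta=K^{-8}d^{-2}.$$
We have $h\le\log_2M\le L$ and $q_h=O(h\log h)$. Hence $P=\widetilde O(1)$ and $d=\widetilde O(M^2)$. Throughout, $h$ is assumed to be large. Apply Lemma 4 with $\varepsilon=\delta^3$, so that $\log|\Sigma|=O(L)$ and $\log|\mathcal C|=O(L\log\nu)$.

**Seeds and words.** There are $d$ *positions*. A *seed* $s=(c_{jk})_{1\le j<k\le d}$ has one constraint for each pair of positions. In a random seed these constraints are independent and uniform. Position $j$ holds the left endpoint of $c_{jk}$, and position $k$ holds the right endpoint.

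A *word* is an array $\alpha=(\alpha_{jk})_{j\ne k}$ over $\Sigma$. We read $\alpha_{jk}$ as a label for the endpoint that $j$ holds in the pair $\{j,k\}$. The word is *valid* for $s$ if $\alpha_{kj}=\pi_{c_{jk}}(\alpha_{jk})$ for all $j<k$. The set $\mathcal A_s$ of valid words always has size
$$A=|\Sigma|^{\binom d2}=2^{\widetilde O(d^2)}.$$
Row $j$ of $\alpha$ is $\alpha_j=(\alpha_{jk})_{k\ne j}$. Let $\operatorname{agr}(\alpha,\beta)$ be the fraction of positions $j$ with $\alpha_j=\beta_j$.

**Resampling.** Draw $t$ independent uniform positions, independently of $s$, and let $J$ be the set of positions drawn. The *view* $\mathcal V$ consists of:

- the set $J$;
- for each pair with exactly one member in $J$, the endpoint held by the member outside $J$;
- the constraints of all other pairs.

Let $s'$ be a fresh sample from the conditional law of $s$ given $\mathcal V$. Thus $s$ and $s'$ are independent and identically distributed given $\mathcal V$. Every position outside $J$ holds the same variables in both seeds.

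**Lemma 6.** *Suppose the Label Cover value is at most $\delta^3$. For every choice of words $\alpha(s)\in\mathcal A_s$,*
$$\mathbb E\big[\operatorname{agr}(\alpha(s),\alpha(s'))^t\big]\le4K^{-8}.$$

*Proof.* For $j\ne k$, let $\mathcal F_{jk}$ consist of the endpoint that $j$ holds in the pair $\{j,k\}$, together with the constraints of all other pairs. Given $\mathcal F_{jk}$, call a label $\sigma$ *popular* if $\Pr[\alpha_{jk}(s)=\sigma\mid\mathcal F_{jk}]\ge\delta$. There are at most $1/\delta$ popular labels. Draw an arc $k\to j$ if $\alpha_{jk}(s)$ is popular. This defines a digraph that depends only on $s$. We bound the probabilities of three bad events.

- *Some pair has arcs in both directions.* Fix a pair and the constraints of all other pairs. Every left or right variable now has a list of popular labels. Label each variable by a uniform member of its list, or arbitrarily if the list is empty. A constraint that produces both arcs is satisfied with probability at least $\delta^2$, because $\alpha(s)$ is valid. So at most a fraction $\delta^3/\delta^2=\delta$ of the constraints produce both arcs. A union bound over pairs gives $d^2\delta=K^{-8}$.

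- *For some $k\in J$ and $j\notin J$, the arc $k\to j$ is absent and $\alpha_{jk}(s)=\alpha_{jk}(s')$.* Fix $J$, $j$ and $k$. The view is determined by $\mathcal F_{jk}$, so $s$ and $s'$ are independent given $\mathcal F_{jk}$. After conditioning on $\mathcal F_{jk}$ and $s'$, the event requires $\alpha_{jk}(s)$ to equal one fixed label that is not popular. This has probability at most $\delta$. A union bound again gives $K^{-8}$.

- *No pair has arcs in both directions, and all members of $J$ have out-degree at least $0.7d$.* Such a digraph has at most $d^2/2$ arcs, so at most $5d/7$ positions have out-degree at least $0.7d$. Since $J$ is independent of $s$, the probability is at most $(5/7)^t\le(3/4)^{20L}\le K^{-8}$.

Suppose none of these events occurs. Pick $k\in J$ of out-degree less than $0.7d$. Every position at which the rows agree lies in $J$ or is an out-neighbor of $k$. Hence the agreement is at most $0.7+t/d\le3/4$, and its $t$-th power is at most $K^{-8}$. □

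**Vectors.** Take orthonormal vectors $\mathbf e_{j,\gamma}$, indexed by positions $j$ and possible rows $\gamma$. For every word $\alpha$, valid or not, put
$$\xi_\alpha=\Big(d^{-1/2}\sum_j\mathbf e_{j,\alpha_j}\Big)^{\otimes t},\qquad\text{so that}\qquad\langle\xi_\alpha,\xi_\beta\rangle=\operatorname{agr}(\alpha,\beta)^t\ge0.$$
These are rational unit vectors of dimension $2^{\widetilde O(d)}$. Let $\mathcal X$ be the set of all sums of at most $d$ vectors of the form $\pm\xi_\alpha$, with repetition allowed. Then $|\mathcal X|=2^{\widetilde O(d^3)}$. Lemma 5 gives a map $\Pi$ into $\mathbb R^D$ with $D=\widetilde O(d^3)$. Put $u_\alpha=\Pi\xi_\alpha/\|\Pi\xi_\alpha\|$.

**Lemma 7.**

(a) *If $\alpha$ and $\beta$ differ in at most $t$ rows, then $\|u_\alpha-u_\beta\|=O(1/(KL))$.*

(b) *If $\alpha\ne\beta$, then the component of $u_\beta$ orthogonal to $u_\alpha$ has length at least $1/(4\sqrt d)$.*

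(c) *If $\psi=\sum_\alpha\lambda_\alpha\xi_\alpha$ with $\sum_\alpha|\lambda_\alpha|\le\Lambda$, then $\|\Pi\psi\|\le2\|\psi\|+2\Lambda/\sqrt d$.*

*Proof.* (a) We have $\|\xi_\alpha-\xi_\beta\|^2\le2(1-(1-t/d)^t)\le2t^2/d$. Since $\|\Pi\xi_\alpha\|\ge1$, we also have $\|u_\alpha-u_\beta\|\le2\|\Pi(\xi_\alpha-\xi_\beta)\|\le4\|\xi_\alpha-\xi_\beta\|$.

(b) Choose $c$ such that $\Pi\xi_\beta-c\,\Pi\xi_\alpha$ is orthogonal to $u_\alpha$. Then $|c|\le2$. Let $k=\lfloor d/3\rfloor$, and choose an integer $j$ with $|j|\le2k$ and $|c-j/k|\le1/(2k)$. The vector $k\xi_\beta-j\xi_\alpha$ lies in $\mathcal X$, and
$$\|\xi_\beta-(j/k)\xi_\alpha\|^2\ge1-\langle\xi_\alpha,\xi_\beta\rangle^2\ge1/d.$$
Hence $\|\Pi\xi_\beta-c\,\Pi\xi_\alpha\|\ge d^{-1/2}-1/k\ge d^{-1/2}/2$. Now divide by $\|\Pi\xi_\beta\|\le2$.

(c) This is Maurey's argument. Assume $\Lambda>0$. There is a random vector with mean $\psi/\Lambda$ whose values are 0 or of the form $\pm\xi_\alpha$. Let $Y$ be the average of $d$ independent copies of it. Since $dY\in\mathcal X$,
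$$\|\Pi\psi\|/\Lambda\le\mathbb E\|\Pi Y\|\le2\,\mathbb E\|Y\|\le2\|\psi\|/\Lambda+2/\sqrt d.\qquad\square$$

**Contestants.** A contestant is a pair $(s,\tau)$, where $s$ is a seed and $\tau:\mathcal A_s\to\mathbb Z_M$ is a *table*. Only a small subset of these pairs will appear in the final instance.

Let $z=(z_1,\dots,z_h)\in(\mathbb C^D)^h\cong\mathbb R^{2hD}$. Unless stated otherwise, $z$ is a standard Gaussian vector in $\mathbb R^{2hD}$, independent of everything else. Write $\langle u,z_i\rangle=\sum_lu_lz_{il}$ and $\omega_i=\exp(2\pi\mathbf i/q_i)$, where $\mathbf i=\sqrt{-1}$.

We define $T_z(\alpha)\in\mathbb Z_M$ by the Chinese remainder theorem. Its residue modulo $q_i$ is the number $r\in\{0,\dots,q_i-1\}$ for which
$$\arg\langle u_\alpha,z_i\rangle\in[2\pi r/q_i,\ 2\pi(r+1)/q_i),$$
where $\arg0=0$. Let $v(s,z)$ be the contestant with seed $s$ whose table is the restriction of $T_z$ to $\mathcal A_s$. The rotation $\Omega z=(\omega_1z_1,\dots,\omega_hz_h)$ preserves the law of $z$, and $T_{\Omega z}=T_z+1$ almost surely. In particular, each $T_z(\alpha)$ is uniform on $\mathbb Z_M$.

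**Walls.** For $\alpha\in\mathcal A_s$, $1\le i\le h$ and $0\le r<q_i$, define the *wall*
$$H_{\alpha,i,r}=\{z:\langle u_\alpha,z_i\rangle\in\omega_i^r\cdot(0,\infty)\}.$$
This is a half-hyperplane. Its unit normal $N_{\alpha,i,r}$ equals $\mathbf i\omega_i^ru_\alpha$ in component $i$ and 0 in the other components.

Surface area on the wall, multiplied by the standard Gaussian density, equals $(8\pi)^{-1/2}\mu_{\alpha,i,r}$ for a probability measure $\mu_{\alpha,i,r}$. To sample from this measure, draw a standard $z$ and replace the part $\langle u_\alpha,z_i\rangle u_\alpha$ of $z_i$ by $|g_0|\,\omega_i^ru_\alpha$, where $g_0$ is an independent standard real Gaussian.

By Lemma 7(b), almost every point of the wall lies in the closure of no other wall. Near such a point, $v(s,\cdot)$ takes one value $v^+$ on the side to which the normal points, and one value $v^-$ on the other side. Their tables differ only at $\alpha$.

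**Results.** We first describe an *ideal instance* with real weights. It has three families of results. Within each family, the total weight is divided according to the stated distribution.

- *Shift results*, of total weight 1. Draw $s$ and $z$, and output $(v(s,\Omega z),\,v(s,z),\,1)$.
- *Resampling results*, of total weight 1. Draw $s$, $s'$ and $z$, and output $(v(s,z),\,v(s',z),\,0)$.
- *Wall results*, of total weight $A/M$. Draw $s$, a uniform one of its $AP$ walls, and a point from the measure $\mu$ of that wall. Output $(v^+,v^-,0)$.

### A.3 Completeness and Soundness

**Lemma 8.** *If the Label Cover value is 1, then some scores in $\{0,\dots,M-1\}$ have loss at most $3M^{p-1}$ in the ideal instance.*

*Proof.* A satisfying labeling gives a valid word $\alpha(s)$ for every seed. Give $(s,\tau)$ the score $\tau(\alpha(s))$, read as an integer in $\{0,\dots,M-1\}$. All residuals have absolute value at most $M$. It therefore suffices to show that, in each family, the results with nonzero residual have weight at most $1/M$.

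A shift result has nonzero residual only when $T_z(\alpha(s))=M-1$, which has probability $1/M$. A wall result has nonzero residual only when the wall belongs to $\alpha(s)$. These results have weight $(A/M)/A=1/M$.

For a resampling result, $\alpha=\alpha(s)$ and $\beta=\alpha(s')$ agree in all rows outside $J$. If $T_z(\alpha)\ne T_z(\beta)$, then almost surely there is a pair $(i,r)$ such that the line $\omega_i^r\mathbb R$ separates $\langle u_\alpha,z_i\rangle$ from $\langle u_\beta,z_i\rangle$. The vector $\operatorname{Im}(\omega_i^{-r}z_i)$ is standard Gaussian. So, by the random-hyperplane formula [9], each pair $(i,r)$ has this property with probability $\angle(u_\alpha,u_\beta)/\pi\le\|u_\alpha-u_\beta\|$. By Lemma 7(a), the total probability is $O(P/(KL))=O(1/(ML))$, which is at most $1/M$. □

For a real function $f$ on contestants, write $f_s(z)=f(v(s,z))$ and define
$$\mathsf S(f)=\mathbb E|f_s(\Omega z)-f_s(z)|,\qquad\mathsf R(f)=\mathbb E|f_s(z)-f_{s'}(z)|,$$
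$$\mathsf W(f)=\mathbb E_s\sum_{\alpha\in\mathcal A_s}\sum_{i,r}\int|f(v^+)-f(v^-)|\,d\mu_{\alpha,i,r}.$$
The weighted sum of $|f(v^+)-f(v^-)|$ over the wall results is $\mathsf W(f)/K$. The next lemma is the core of the soundness proof.

**Lemma 9.** *Suppose the Label Cover value is at most $\delta^3$. If $|f|\le1$ and $\mathsf W(f)\le K$, then $\mathsf S(f)\le2\mathsf R(f)+O(1/L)$.*

*Proof.* **Step 1: the smoothed gradient.** Let $g$ be an independent copy of $z$. For $0<\theta<\pi/2$, put
$$F_\theta(s,z)=\mathbb E_gf_s(z\cos\theta+g\sin\theta).$$
This function is smooth in $z$, and $\nabla F_\theta=\cot\theta\cdot\mathbb E_g[g\,f_s(z\cos\theta+g\sin\theta)]$. Taking inner products with unit vectors gives
$$\|\nabla F_\theta\|\le1/\theta.\tag{3}$$

The function $f_s$ is constant on the cells of a finite polyhedral partition. Its distributional gradient is therefore the sum, over the walls, of the jump times the normal times surface area. Let $\kappa_\theta(z,w)$ be the density at $w$ of $z\cos\theta+g\sin\theta$, for fixed $z$. Then
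$$\nabla F_\theta(s,z)=\cos\theta\sum_{\alpha\in\mathcal A_s}\sum_{i,r}N_{\alpha,i,r}\int_{H_{\alpha,i,r}}\big(f(v^+)-f(v^-)\big)\kappa_\theta(z,w)\,dw.$$
Define
$$\Lambda_\theta(s,z)=\sum_{\alpha\in\mathcal A_s}\sum_{i,r}\int_{H_{\alpha,i,r}}|f(v^+)-f(v^-)|\,\kappa_\theta(z,w)\,dw.$$
Since $\mathbb E_z\kappa_\theta(z,w)$ is the standard Gaussian density at $w$,
$$\mathbb E\|\nabla F_\theta\|\le\mathbb E\Lambda_\theta=(8\pi)^{-1/2}\,\mathsf W(f)\le K.\tag{4}$$

Split $\mathbb R^{2hD}$ into $2h$ *blocks*, namely the real and imaginary parts of the $h$ components. Each block of $N_{\alpha,i,r}$ is $\Pi\xi_\alpha$ times a scalar of absolute value at most 1. Hence each block of $\nabla F_\theta(s,z)$ has the form
$$\Pi\sum_{\alpha\in\mathcal A_s}\lambda_\alpha(s,z)\xi_\alpha,\qquad\text{with}\quad\sum_\alpha|\lambda_\alpha(s,z)|\le\Lambda_\theta(s,z).\tag{5}$$

**Step 2: averaging over the resampling.** Let $\Phi$ be smooth with bounded gradient, and let $0<\theta\le\pi/2$. Then
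$$\mathbb E|\Phi(z)-\Phi(z\cos\theta+g\sin\theta)|\le\theta\,\mathbb E\|\nabla\Phi\|.\tag{6}$$
To see this, differentiate along the arc $\vartheta\mapsto z\cos\vartheta+g\sin\vartheta$. At each $\vartheta$, the position and the velocity are independent standard Gaussians, so the derivative has expected absolute value at most $\mathbb E\|\nabla\Phi\|$.

Apply (6) to $F_{\theta'}(s,\cdot)$, average over $s$ using (4), and let $\theta'\to0$. Bounded convergence and Jensen's inequality give $\mathbb E|f_s(z)-F_\theta(s,z)|\le\theta K$.

From now on fix $\theta=1/(KL)$, and drop it from the notation. Let
$$G(\mathcal V,z)=\mathbb E[F(s,z)\mid\mathcal V,z].$$
Two applications of Jensen's inequality give
$$\mathbb E|F(s,z)-G(\mathcal V,z)|\le\mathbb E|F(s,z)-F(s',z)|\le\mathsf R(f).$$
Thus $\mathbb E|f_s(z)-G(\mathcal V,z)|\le\mathsf R(f)+1/L$, and the same holds with $\Omega z$ in place of $z$. Compare both $G(\mathcal V,z)$ and $G(\mathcal V,\Omega z)$ with $G(\mathcal V,g)$, using (6) at the angle $\pi/2$. This gives
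$$\mathsf S(f)\le2\mathsf R(f)+2/L+\pi\,\mathbb E\|\nabla G\|.\tag{7}$$

**Step 3: the averaged gradient is small.** We have $\nabla G=\mathbb E[\nabla F\mid\mathcal V,z]$. By (4), the event $\Lambda>K^3$ has probability at most $K^{-2}$. By (3), it contributes at most $L/K$ to $\mathbb E\|\nabla G\|$.

For the remaining part, fix one block, take the coefficients from (5), and put
$$\phi(s,z)=\mathbf 1[\Lambda(s,z)\le K^3]\sum_{\alpha\in\mathcal A_s}\lambda_\alpha(s,z)\xi_\alpha,\qquad\psi=\mathbb E[\phi(s,z)\mid\mathcal V,z].$$
The remaining part of this block of $\nabla G$ is $\Pi\psi$. The coefficients of $\psi$ have absolute sum at most $\mathbb E[\Lambda\mid\mathcal V,z]$. So Lemma 7(c) and (4) give
$$\mathbb E\|\Pi\psi\|\le2\,\mathbb E\|\psi\|+2K/\sqrt d=2\,\mathbb E\|\psi\|+2/L^2.$$
Since $s$ and $s'$ are independent and identically distributed given $\mathcal V$,
$$\mathbb E\|\psi\|^2=\mathbb E\langle\phi(s,z),\phi(s',z)\rangle.$$

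Fix $z$. Independently for each seed $s$, choose a random word $\alpha(s)\in\mathcal A_s$ such that, for every $\alpha\in\mathcal A_s$,
$$\Pr[\alpha(s)=\alpha]\ge\mathbf 1[\Lambda(s,z)\le K^3]\,|\lambda_\alpha(s,z)|/K^3.$$
This is possible by (5). All inner products $\langle\xi_\alpha,\xi_\beta\rangle$ are nonnegative. So, for any two distinct seeds,
$$\langle\phi(s,z),\phi(s',z)\rangle\le K^6\,\mathbb E_{\alpha(\cdot)}\big[\operatorname{agr}(\alpha(s),\alpha(s'))^t\big].$$
This also holds when $s=s'$, since then the right side is $K^6$ and $\|\phi\|\le K^3$. Lemma 6 applies to every outcome of the choices $\alpha(\cdot)$. Hence $\mathbb E\|\psi\|^2\le4K^{-2}$, and so $\mathbb E\|\psi\|\le2/K$.

Summing over the $2h\le2L$ blocks gives
$$\mathbb E\|\nabla G\|\le L/K+2L\,(4/K+2/L^2)=O(1/L).$$
Together with (7), this proves the lemma. □

The *truncated loss* of $x$ is $\sum_ew_e\min(|r_e(x)|^p,1)$. It is a lower bound on the loss.

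**Lemma 10.** *If the Label Cover value is at most $\delta^3$, then every real score vector has truncated loss at least $1/10$ in the ideal instance.*

*Proof.* Suppose $x$ has truncated loss less than $1/10$. Let $f_1=\cos(\pi x)$ and $f_2=\sin(\pi x)$, applied coordinatewise. For all real $u$,
$$|e^{\mathbf i\pi u}-1|\le\pi\min(|u|^p,1).$$
For $j=1,2$, the resampling results therefore give $\mathsf R(f_j)\le\pi/10$, and the wall results give $\mathsf W(f_j)\le\pi K/10\le K$. By Lemma 9,
$$\mathsf S(f_1)+\mathsf S(f_2)\le4\pi/10+O(1/L).$$
On the other hand, a shift result $(a,b,1)$ with residual $u$ satisfies
$$|e^{\mathbf i\pi x_a}-e^{\mathbf i\pi x_b}|=|e^{\mathbf i\pi u}+1|\ge2-\pi\min(|u|^p,1).$$
Hence $\mathsf S(f_1)+\mathsf S(f_2)\ge2-\pi/10$. Since $2>\pi/2$, the two bounds are contradictory for large $h$. □

### A.4 Finishing the Hardness Proof

*Proof of Proposition 1.* It remains to turn the ideal instance into an explicit one. Let $\zeta=1/(AM^2)$. We show that each of the three distributions of results can be sampled, within total variation distance $\zeta$, from
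$$B=\widetilde O(d^5+d^2\log\nu)$$
random bits.

Let $\eta>0$ be a small precision parameter. A sample involves $O(d^2)$ uniform choices from sets of size at most $\max(|\mathcal C|,AP)$. Each can be simulated with failure probability $\eta$ from $O(\log(|\mathcal C|AP/\eta))$ bits. A sample also involves at most $2hD+1$ real Gaussians. By inverting the distribution function, each can be coupled with an approximation that uses $O(\log(1/\eta))$ bits and has error at most $\eta$, except with probability $\eta$. When all these simulations succeed, we can compute all the numbers $\langle u_\alpha,z_i\rangle$, and their signed distances to the lines $\omega_i^r\mathbb R$, with error $O(D\eta)$.

In a wall result, one of these numbers is placed on a ray by construction. Its residues in $v^-$ and $v^+$ are known to be $r-1$ and $r$. Every other number is, given the discrete choices and $g_0$, an isotropic planar Gaussian with standard deviation at least $1/(4\sqrt d)$, by Lemma 7(b). It lies within $O(D\eta)$ of a given line with probability $O(D\eta\sqrt d)$.

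Take a union bound over at most $2A$ words and $P$ pairs $(i,r)$. The simulated result equals the ideal one except with probability
$$O\big((APD\sqrt d+hD+d^2)\,\eta\big).$$
This is at most $\zeta$ for some $\eta$ with $\log(1/\eta)=\widetilde O(d^2)$. Since $D=\widetilde O(d^3)$, the bound on $B$ follows.

Now run each of the three samplers on all $2^B$ strings. List each shift or resampling result $M$ times, and each wall result $A$ times, all with weight 1. Drop any tie between a contestant and herself, and keep only the contestants that appear. Put $Z=M2^B$. Including Lemmas 4 and 5, the construction takes time
$$2^{\widetilde O(d^5+d^2\log\nu)}=2^{\widetilde O(M^{10}+M^4\log\nu)}.$$

After dividing the weights by $Z$, this is the ideal instance with each distribution perturbed by at most $\zeta$. The ideal instance has total weight $2+A/M\le A$.

If the formula is satisfiable, use the scores from Lemma 8. They are defined on all pairs $(s,\tau)$, and they pay at most $M^p$ on any result. So their loss increases by at most $A\zeta M^p=M^{p-2}$, and $\mathrm{OPT}\le4M^{p-1}Z$.

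If the formula is unsatisfiable, take any scores and extend them by 0 to the contestants that do not appear. Their truncated loss differs from the ideal one by at most $A\zeta=M^{-2}$. By Lemma 10, $\mathrm{OPT}\ge(1/10-M^{-2})Z\ge Z/20$. □

*Proof of Theorem 2.* The gap in Proposition 1 is $M^{1-p}/80$. For constant $h$, the reduction runs in polynomial time, and the gap tends to infinity with $h$. This proves part 1.

For part 2, fix $0<c<(1-p)/10$, and choose the least $h$ with $M\ge\log\nu$. Then $M=(\log\nu)^{1+o(1)}$, so the reduction runs in time $2^{\mathrm{polylog}\,\nu}$. Its output satisfies $\log n\le M^{10+o(1)}$, and therefore
$$(\log n)^c\le M^{10c+o(1)}=o(M^{1-p}).$$
A polynomial-time $(\log n)^c$-approximation would thus separate the two cases for all large $\nu$, and decide 3SAT in quasi-polynomial time. □
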